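\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cv}{c\mathbf{V}}
\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cm}{cm}

\begin{document}

\begin{frontmatter}

\title{On the Cosine Measures of Shifted Positive Bases: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cosine measure describes how well a set of search directions covers the space. It is hard to compute, so sets for which it is known exactly are valuable as benchmarks. Hare and Sun recast its computation as norm maximization over a polytope, and constructed minimal and maximal positive bases with any admissible cosine measure. We give short proofs of these results. For the minimal positive basis, the inversion and comparison of Gram matrices is replaced by a single observation: moving a vector a distance $\delta$ lowers its inner product with any unit vector by at most $\delta$. The same observation settles the maximal case and identifies all cosine vectors of the shifted sets.
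\end{abstract}

\begin{highlights}
\item Obtained the cosine measure of the minimal and maximal $\delta$-shift positive bases from the triangle and Cauchy--Schwarz inequalities.
\item Determined the cosine vectors of both families for every positive shift.
\item Reduced the norm maximization reformulation to one classical identity.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Direct search methods in derivative-free optimization compare function values along a finite set of directions, usually a positive spanning set \cite{audet2017}. Their guarantees depend on the \emph{cosine measure} of that set, which is the cosine of the largest angle that a vector can make with its nearest search direction. The value is defined by a non-convex minimax problem, so exact formulas for it are useful.

Early results on positive spanning sets and positive bases appear in \cite{davis1954}. In \cite{naevdal2019}, the largest cosine measure of a positive basis of $\R^n$ was found to be $1/n$ for $n+1$ vectors and $1/\sqrt n$ for $2n$ vectors. An exact algorithm, which examines the Gram matrix of each linear basis in the set, followed in \cite{hare2020}. The work closest to ours is that of Hare and Sun \cite{haresun2025}, who make two main theoretical contributions. The first is a reformulation of the cosine measure problem as norm maximization over a polytope \cite[Theorem 3.2]{haresun2025}. The second is an exact formula for the cosine measure of the minimal and maximal $\delta$-shift positive bases \cite[Theorems 5.8 and 5.14]{haresun2025}.

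The minimal case has by far the longest proof, and we know of no other proof of it in the literature. The argument starts from the structure of the minimizers established in \cite{hare2020}. It then inverts one Gram matrix by a rank-one update, obtains a second inverse by a change of basis, and compares the resulting values using two monotonicity estimates in $\delta$. The maximal case is stated to follow in a similar way.

In this paper, we prove all three theorems under their original hypotheses, without using any lemma of \cite{haresun2025}. Our main contribution is the proof of the minimal case. We do not list and compare candidate minimizers. Instead, we take an arbitrary unit vector, choose a good direction for it in the \emph{unshifted} set, and check that this direction is still good enough after the shift. The only outside result required is the usual characterization of positive spanning sets, and it plays no part in computing the two cosine measures.

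The individual tools are classical. The perturbation estimate is the familiar Lipschitz dependence of a support function on its set \cite[Section 1.8]{schneider2014}; our point is that it is exact for these two families. The proof of the reformulation is an instance of polar duality \cite[Section 1.7]{schneider2014}, and we claim no new idea there.

Section~\ref{sec:prelim} fixes the notation and definitions. Section~\ref{sec:reform} treats the reformulation. Section~\ref{sec:test} proves the two formulas and draws some consequences, and Section~\ref{sec:conclusion} gives closing comments.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_n$ are the coordinate vectors of $\R^n$, and $e=e_1+\dots+e_n$. Entry $i$ of a vector $v$ is written $[v]_i$. As all directions below have length one, we give the definitions for a finite, nonempty set $\Sset\subset\R^n$ of unit vectors.

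\subsection{Positive Spanning Sets and Cosine Measure}

\begin{definition}
Let $\pspan(\Sset)$ be the set of nonnegative linear combinations of elements of $\Sset$. The set $\Sset$ is \emph{positive spanning} when $\pspan(\Sset)=\R^n$. It is a \emph{positive basis} when, in addition, no $d\in\Sset$ lies in $\pspan(\Sset\setminus\{d\})$.
\end{definition}

\begin{definition}
For a unit vector $v$, put $\cm(\Sset,v)=\max_{d\in\Sset}d^\top v$. The \emph{cosine measure} of $\Sset$ is
\[
\cm(\Sset)=\min_{\|v\|=1}\cm(\Sset,v).
\]
The minimizers, which exist by compactness, are the \emph{cosine vectors}, and they form the set $\cv(\Sset)$.
\end{definition}

The two notions are linked by a standard consequence of Farkas' lemma.

\begin{theorem}[{\cite[Theorem 4.2]{regis2021}}]\label{thm:pss}
The set $\Sset$ is positive spanning exactly when $\cm(\Sset)>0$.
\end{theorem}

\begin{remark}\label{rem:size}
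A positive spanning set has at least $n+1$ elements \cite{davis1954}. Indeed, a spanning set with fewer elements is a linear basis, and its positive span misses the negatives of its elements. Hence a positive spanning set of $n+1$ vectors is a positive basis.
\end{remark}

\subsection{The Uniform Simplex}

The minimal construction starts from the following vectors; see \cite{jarry2020} and \cite[Definition 5.5]{haresun2025}.

\begin{definition}
Let $a_i=\sqrt{\frac{(n-i+1)(n+1)}{n(n-i+2)}}$ for $1\le i\le n+1$. The \emph{canonical uniform simplex} consists of $d_1,\dots,d_{n+1}\in\R^n$, where $[d_j]_i$ equals $-\frac{a_i}{n-i+1}$ for $i<j$, equals $a_j$ for $i=j$, and equals $0$ for $i>j$.
\end{definition}

We use these coordinates only through the known relations
\begin{equation}\label{eq:simplex}
d_1=e_1,\qquad \|d_j\|=1,\qquad d_j^\top d_k=-\frac1n\quad(j\ne k).
\end{equation}
To check them, note that $a_1=1$, $a_{n+1}=0$, and that $\sum_{i<j}[d_j]_i^2$ telescopes to $\frac{n+1}{n(n-j+2)}-\frac1n$. Adding $a_j^2$ to this sum gives $\|d_j\|^2=1$. Subtracting $\frac{a_j^2}{n-j+1}$ instead gives $d_j^\top d_k=-\frac1n$ for $j<k$.

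\section{Reformulation}\label{sec:reform}

This section proves \cite[Theorem 3.2]{haresun2025}, with the equivalence spelled out for both optimal values and solutions. The original proof transfers feasible and optimal points to and from an auxiliary quadratically constrained program. It suffices to describe the feasible region one ray at a time.

\begin{theorem}\label{thm:reform}
Suppose $\Sset$ is a finite positive spanning set of unit vectors, and let $P=\{x\in\R^n: d^\top x\le1\text{ for all }d\in\Sset\}$. Then
\[
\max_{x\in P}\|x\|^2=\frac{1}{\cm(\Sset)^2},
\]
and the maximizers are exactly the points $v/\cm(\Sset)$ with $v\in\cv(\Sset)$.
\end{theorem}

\begin{proof}
For a unit vector $v$ and $t\ge0$, the condition $tv\in P$ reads $t\cm(\Sset,v)\le1$. Since $\cm(\Sset,v)\ge\cm(\Sset)>0$ by Theorem~\ref{thm:pss},
\begin{equation}\label{eq:polar}
P=\left\{tv:\ \|v\|=1,\ 0\le t\le\frac{1}{\cm(\Sset,v)}\right\}.
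\end{equation}
As $\|tv\|=t$, the largest norm in $P$ is $1/\cm(\Sset)$, and it is reached in direction $v$ exactly when $v\in\cv(\Sset)$.
\end{proof}

\begin{remark}
The set $P$ is the polar of $\conv(\Sset)$, and \eqref{eq:polar} is the classical reciprocity between the support function of a body and the radial function of its polar \cite[Section 1.7]{schneider2014}. Dually, $\cm(\Sset)$ is the radius of the largest ball about the origin inside $\conv(\Sset)$; see \cite[Lemma 5.1]{forstater2026}, and the proof of \cite[Proposition 7]{konecny2014} for the inclusion of that ball.
\end{remark}

\section{Test Sets}\label{sec:test}

We now turn to the two families with prescribed cosine measure. Section~\ref{sec:min} handles $n+1$ vectors and Section~\ref{sec:max} handles $2n$ vectors. Section~\ref{sec:cor} collects consequences for both.

\subsection{Minimal Positive Bases}\label{sec:min}

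The idea is that every unit vector has inner product at least $1/n$ with some vertex of the uniform simplex. Adding $\delta e_1$ to that vertex costs at most $\delta$. The direction $-e_1$ is the worst case for both estimates at once, so the bound is exact. The statement below is \cite[Theorem 5.8]{haresun2025}.

\begin{theorem}\label{thm:min}
Let $n\ge2$, let $0\le\delta<\frac1n$, and let $d_1,\dots,d_{n+1}$ be the canonical uniform simplex. Put $\alpha=\frac{n}{\sqrt{n^2\delta^2-2n\delta+n^2}}$ and
\[
\Pset^\delta_{\min}=\{e_1\}\cup\{\alpha(d_j+\delta e_1):2\le j\le n+1\}.
\]
Then $\Pset^\delta_{\min}$ is a positive basis, and
\[
\cm(\Pset^\delta_{\min})=\frac{1-\delta n}{\sqrt{n^2\delta^2-2n\delta+n^2}}.
\]
\end{theorem}

One lemma is needed. It expresses the known inradius of the regular simplex (see also \cite[Theorem 1]{naevdal2019}). We prove it directly, by the usual device of adjusting coefficients along a positive dependence \cite{davis1954}.

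\begin{lemma}\label{lem:simplex}
For each unit vector $v\in\R^n$, some $j$ satisfies $d_j^\top v\ge\frac1n$.
\end{lemma}

\begin{proof}
For any scalars $\lambda_1,\dots,\lambda_{n+1}$, relations \eqref{eq:simplex} give
\begin{equation}\label{eq:coeff}
d_j^\top\sum_i\lambda_id_i=\Bigl(1+\frac1n\Bigr)\lambda_j-\frac1n\sum_i\lambda_i .
\end{equation}
Thus $\sum_i\lambda_id_i=\0$ exactly when all $\lambda_i$ are equal, and so the $n+1$ vectors $d_i$ span $\R^n$. Write $-v=\sum_i\lambda_id_i$. After subtracting the smallest coefficient from all of them, every $\lambda_i\ge0$ and some $\lambda_j=0$. By \eqref{eq:coeff} and the triangle inequality,
\[
d_j^\top v=\frac1n\sum_i\lambda_i\ge\frac1n\Bigl\|\sum_i\lambda_id_i\Bigr\|=\frac1n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
The claimed value is $c=\alpha(\frac1n-\delta)>0$. For $j\ge2$ we have $\|d_j+\delta e_1\|^2=1-\frac{2\delta}{n}+\delta^2=\alpha^{-2}$. So $\Pset^\delta_{\min}$ consists of unit vectors, and the triangle inequality gives
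\begin{equation}\label{eq:csmall}
nc=\alpha(1-n\delta)\le\alpha(1-\delta)\le\alpha\|d_2+\delta e_1\|=1.
\end{equation}

Let $v$ be a unit vector and take $j$ from Lemma~\ref{lem:simplex}. If $j=1$, then $e_1^\top v\ge\frac1n\ge c$. If $j\ge2$, then $e_1^\top v\ge-1$ yields
\begin{equation}\label{eq:key}
\alpha(d_j+\delta e_1)^\top v\ge\alpha\Bigl(\frac1n-\delta\Bigr)=c.
\end{equation}
Either way, $\cm(\Pset^\delta_{\min},v)\ge c$. The inner products of $-e_1$ with the elements of $\Pset^\delta_{\min}$ are $-1,c,\dots,c$, so $\cm(\Pset^\delta_{\min})=c$. Since $c>0$, the set is a positive basis by Theorem~\ref{thm:pss} and Remark~\ref{rem:size}.
\end{proof}

\subsection{Maximal Positive Bases}\label{sec:max}

The same reasoning proves \cite[Theorem 5.14]{haresun2025}. In place of Lemma~\ref{lem:simplex}, we only need that a unit vector has an entry of absolute value at least $1/\sqrt n$.

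\begin{theorem}\label{thm:max}
Let $n\ge2$ and $0\le\delta<\frac1n$. Put $b_i=e_i-\delta e$, $\alpha=\frac{1}{\sqrt{\delta^2n-2\delta+1}}$, and $\Pset^\delta_{\max}=\{\pm\alpha b_1,\dots,\pm\alpha b_n\}$. Then $\Pset^\delta_{\max}$ is a positive basis, and
\[
\cm(\Pset^\delta_{\max})=\frac{1-\delta n}{\sqrt{n(\delta^2n-2\delta+1)}}.
\]
\end{theorem}

\begin{proof}
Each $\alpha b_i$ has length one. A unit vector $v$ satisfies $|e^\top v|\le\sqrt n$, so
\begin{equation}\label{eq:keymax}
\cm(\Pset^\delta_{\max},v)=\alpha\max_i\bigl|[v]_i-\delta e^\top v\bigr|\ge\alpha\Bigl(\frac{1}{\sqrt n}-\delta\sqrt n\Bigr),
\end{equation}
with equality at $v=\pm e/\sqrt n$. The right side is the claimed value. It is positive, so no unit vector is orthogonal to every $b_i$, and the $b_i$ form a linear basis. Hence $\Pset^\delta_{\max}$ is positive spanning. In that basis, $\alpha b_i$ is the only element with positive coordinate $i$, and $-\alpha b_i$ is the only one with negative coordinate $i$. So no element lies in the positive span of the others.
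\end{proof}

\subsection{Cosine Vectors and Choice of Shift}\label{sec:cor}

Because the estimates apply to every unit vector, their equality cases give the full solution sets.

\begin{corollary}\label{cor:vectors}
If $n\ge2$ and $0<\delta<\frac1n$, then $\cv(\Pset^\delta_{\min})=\{-e_1\}$ and $\cv(\Pset^\delta_{\max})=\{\pm e/\sqrt n\}$.
\end{corollary}

\begin{proof}
We have seen that the listed vectors are minimizers. As $\delta>0$, the first inequality in \eqref{eq:csmall} is strict, so $c<\frac1n$. For $v\in\cv(\Pset^\delta_{\min})$, this rules out the case $j=1$. Then \eqref{eq:key} must be an equality, which forces $e_1^\top v=-1$. Likewise, equality in \eqref{eq:keymax} forces $|e^\top v|=\sqrt n$.
\end{proof}

Finally, we recover \cite[Corollaries 5.11 and 5.15]{haresun2025}, which select the shift for a target value.

\begin{corollary}
Let $n\ge2$. Put $m=n^2-1$ for the minimal family and $m=n-1$ for the maximal family. For each $c\in(0,1/\sqrt{m+1}\,]$, the shift
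\[
\delta=\frac1n\left(1-c\sqrt{\frac{m}{1-c^2}}\right)
\]
lies in $[0,\frac1n)$ and gives a positive basis with cosine measure $c$.
\end{corollary}

\begin{proof}
With $t=1-n\delta$, both cosine measures equal $t/\sqrt{t^2+m}$. This function maps $(0,1]$ bijectively onto $(0,1/\sqrt{m+1}\,]$, with inverse $t=c\sqrt{m/(1-c^2)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have given short, complete proofs of the reformulation and of both $\delta$-shift theorems of \cite{haresun2025}. Each of the two formulas follows from a bound for the unshifted set and a one-line perturbation estimate, which are tight in the same direction. No optimality conditions, matrix inverses, or comparisons between sub-bases are involved.

The argument also shows that, for a positive shift, the minimal test problem has exactly one solution and the maximal one has exactly two. A benchmark can therefore check the vector returned by a solver as well as its value. A natural next step is to look for shifts of intermediate positive bases for which the same estimate is exact.

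\end{document}
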